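\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hd}{\{0,1\}^d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Resolvable Degree and Exact Minimax Risk on the Boolean Hypercube under Product Designs}
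\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider regression on $\Hd$ from $n$ observations with independent covariates of arbitrary biases, under the budget $4\sum_S|S|^s\wh f(S)^2\le B$. For the uniform design and $s=1$, Biau showed that, in a certain window of $(d,n)$, the minimax risk has order $B/D^*$, where the degree $D^*$ is found by counting coefficients. We prove that for every product design $\mu$ and every $s>0$ the risk is $(1+o(1))B/(4D_\mu^s)$, as long as $D_\mu\to\infty$ and the rarest vertex is unlikely to be observed. The degree $D_\mu$ is given by an explicit entropy maximization with two variables per coordinate, and it can be of smaller order than $D^*$. One linear estimator attains the bound for all $B$, $s$ and noise levels. For the uniform design we remove the window and obtain an asymptotic formula that extends into the parametric regime. We also show, for that design and $s=1$, that monotonicity improves the rate by at most a factor of order $\log D^*$.
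\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection*{Context and motivation}

Yes/no covariates are seldom balanced. A given mutation, diagnosis or default concerns a small part of the population, and a combination of several of them may be missing even from a large sample. We ask which orders of interaction can be learned from such data.

The observations are
\begin{equation}\label{eq:model}
Y_j=f(X_j)+\varepsilon_j,\qquad j=1,\ldots,n,
\end{equation}
where the $X_j$ are drawn independently from $\mu=\bigotimes_{i=1}^d\mathrm{Bernoulli}(p_i)$. Exchanging the labels $0$ and $1$ where necessary, we assume $0<p_i\le1/2$. The functions
\[
\chi_S(x)=\prod_{i\in S}\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad S\subseteq[d],
\]
are an orthonormal basis of $L^2(\mu)$ \citep[Section~8.4]{odonnell}. With $\wh f(S)=\langle f,\chi_S\rangle$, the Fourier--Sobolev ellipsoid of smoothness $s>0$ is
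\[
\cE_{B,s}=\Bigl\{f:\ \wh f(\emptyset)=0,\ \ 4\sum_S|S|^s\wh f(S)^2\le B\Bigr\}.
\]
We write $R_n^*(\cE_{B,s})$ for its minimax risk in squared $L^2(\mu)$ loss.

\citet[Theorem~4.2]{biauB} treated the case where $\mu$ is uniform and $s=1$. Set
\[
N(d,k)=\sum_{j\le k}\binom dj,\qquad D^*=D^*(d,n)=\max\{k\in\{0,\ldots,d\}:N(d,k)\le n\}.
\]
He proved that $R_n^*(\cE_{B,1})$ lies between two constant multiples of $B/D^*$, provided that $D^*$ is large and $d\ge\kappa(D^*+1)$ for a fixed $\kappa>2$. We determine the constant, the behavior outside this window, and the quantity that replaces $D^*$ when the covariates are biased. The last question is the main one.

\subsection*{The resolution principle}

The count $N(d,k)$ ignores the $p_i$, and so it misses an obstruction. If all $p_i$ equal $p$, the indicator of $\{x_1=\cdots=x_k=1\}$ has degree $k$, yet it typically vanishes on the whole sample when $np^k$ is small. More generally, to learn a $j$-dimensional space of functions supported on a set $A$, one needs about $j/\mu(A)$ observations at least. The logarithm of this number is an entropy, $\log j$, plus a rarity, $\log(1/\mu(A))$. Both can be increased at the price of a higher degree.

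The best trade-off can be computed one coordinate at a time. Let $h$ be the binary entropy and $\kl(q,p)$ the divergence between Bernoulli laws, with natural logarithms. For a positive semidefinite matrix $\rho=\bigl(\begin{smallmatrix}1-q&c\\c&q\end{smallmatrix}\bigr)$, that is, for $q\in[0,1]$ and $c^2\le q(1-q)$, put
\[
e_p(\rho)=p+q-2pq-2c\sqrt{p(1-p)},\qquad
\iota_p(\rho)=h\Bigl(\tfrac12-\sqrt{(q-\tfrac12)^2+c^2}\Bigr)+\kl(q,p).
\]
Here $e_p$ is the degree spent on a coordinate, and $\iota_p$ is the entropy plus the rarity obtained from it. Define
\begin{equation}\label{eq:F}
F(D)=\max\Bigl\{\sum_{i=1}^d\iota_{p_i}(\rho_i):\ \sum_{i=1}^de_{p_i}(\rho_i)\le D\Bigr\},\qquad D\ge0.
\end{equation}
Let $\mu_*=\prod_ip_i$ be the probability of the rarest vertex and let $D_{\max}=\sum_i(1-p_i)$. For $n\le1/\mu_*$, the \emph{resolvable degree of the design}, $D_\mu=D_\mu(n)$, is the unique solution in $[0,D_{\max}]$ of
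\begin{equation}\label{eq:Dmu}
F(D_\mu)=\log n.
\end{equation}
Thus $e^{F(k)}$ takes the place of $N(d,k)$. Theorem~\ref{thm:main} shows that, uniformly over product designs,
\[
R_n^*(\cE_{B,s})=\frac{B}{4D_\mu^s}\Bigl(1+O\bigl(D_\mu^{-1/3}+\sqrt{n\mu_*}\bigr)\Bigr).
\]

\subsection*{Coefficient count versus resolution}

Take $s=1$ and $n=\lfloor2^{d/2}\rfloor$, so that $D^*$ is about $0.11\,d$. Under the uniform design the risk is equivalent to $B/(4D^*)$. If instead every $p_i$ equals $d^{-1/2}$, it is equivalent to $B\log_2d/(4d)$, which is larger by an unbounded factor. For a fixed common bias $p<1/2$, the risk has order $B/d$ even at some sample sizes that exceed the total number of coefficients by an exponential factor.

The count is also misleading for the uniform design near $n=2^d$. There the risk is equivalent to $B/(2d)$, and it keeps this value until $n$ has order $d2^d$.

\subsection*{Monotonicity and ambient dimension}

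For monotone functions under the uniform design, \citet{biauB} obtains the upper bound $O(B/D^*)$, but his lower bound is of order $B/\log n$ and does not grow with $d$. A dimension-free rate does hold when the budget is placed on the $L^1$ influences \citep{biauA}, and that paper asks whether the rate changes under a quadratic budget. It does. Theorem~\ref{thm:monotone} gives a lower bound of order $1/(D^*\log D^*)$ for bounded monotone functions.

\subsection*{Contributions and relation to the literature}

Our main result is Theorem~\ref{thm:main}, with the formula \eqref{eq:F}--\eqref{eq:Dmu}. Its upper bound comes from a trace inequality for low-degree projections (Lemma~\ref{lem:trace}), which yields a risk bound for each individual $f$. Corollary~\ref{cor:uniform} sharpens the theorem of \citet{biauB} in its own setting and drops the window. Corollary~\ref{cor:biased} evaluates the risk for a common bias.

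Exact constants over ellipsoids originate with \citet{pinsker}. \citet{lu} obtain them for kernel regression with uniform design on high-dimensional spheres. \citet{pathak} characterize the risk over an ellipsoid under a general random design, up to a constant factor, through an optimization over covariance matrices that involves the expected inverse of a random matrix. On the cube those matrices have size about $2^d$, whereas \eqref{eq:F} is a deterministic concave program in $2d$ variables.

On the uniform cube, \citet{polyanskiy} determine how strongly a low-degree function can concentrate on a small set. \citet{weinberger} extends this to subspaces and finds the sample size at which a known low-degree subspace reaches the parametric rate. His lower bound, like ours, places many directions on one rarely visited set. The tools that we borrow from functional inequalities and quantum information are credited in Section~\ref{sec:discussion}.

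Section~\ref{sec:model} sets up notation, Section~\ref{sec:estimator} presents the estimator, and Section~\ref{sec:main} contains the results. Appendix~\ref{app:main} proves the statements on ellipsoids, and Appendix~\ref{app:suppl} the one on monotone functions.

\section{Statistical model and Fourier notation}\label{sec:model}

\subsection*{Model, risk, and Fourier basis}

In \eqref{eq:model}, the errors are i.i.d., independent of the design, and satisfy $\E e^{t\varepsilon_j}\le e^{\sigma^2t^2/2}$ for all real $t$, where $\sigma>0$. For a class $\mathcal A$,
\[
R_n^*(\mathcal A)=\inf_{\wt f}\ \sup\ \E\norm{\wt f-f}_2^2,
\]
the supremum being over $f\in\mathcal A$ and over these error laws. The design $\mu$ is known. Upper bounds use only $\E\varepsilon_j=0$ and $\E\varepsilon_j^2\le\sigma^2$. Lower bounds use $N(0,\sigma^2)$ errors.

For real $k\ge0$, let $\Pi_k$ be the orthogonal projection onto the span of $\{\chi_S:|S|\le k\}$. Define $L$ by $L\chi_S=|S|\chi_S$. If $\Delta_if$ is the increment of $f$ when $x_i$ goes from $0$ to $1$, then
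\begin{equation}\label{eq:edges}
\langle f,Lf'\rangle=\sum_ip_i(1-p_i)\,\E[\Delta_if\,\Delta_if'].
\end{equation}
We identify a function with the operator of multiplication by it. A \emph{density} is a function $g\ge0$ with $\E g=1$ under $\mu$. For an operator $M$, we write $\norm M_{(r)}=(\tr|M|^r)^{1/r}$.

\subsection*{The function $F$ and a trace inequality}

The first lemma shows in particular that \eqref{eq:Dmu} has a unique solution.

\begin{lemma}[Growth of $F$]\label{lem:growth}
The function $F$ is continuous, concave and nondecreasing. It satisfies $F(0)=0$ and $F(D)=\log(1/\mu_*)$ for $D\ge D_{\max}$. For $0\le a<b\le D_{\max}$,
\begin{equation}\label{eq:growth}
F(b)-F(a)\ge\frac{(b-a)^2}{2b}.
\end{equation}
\end{lemma}

Under the uniform design, $\tr(\Pi_kg\Pi_k)=N(d,k)$ for every density $g$, because $\chi_S^2=1$. Under a biased design this trace can be far larger, and we use the following substitute.

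\begin{lemma}[Trace inequality]\label{lem:trace}
For every density $g$, every $k>0$ and every $0<\alpha<1$,
\[
\tr\bigl[(\Pi_k\,g^\alpha\,\Pi_k)^{1/\alpha}\bigr]\le\exp F\Bigl(\frac k{1-\alpha^2}\Bigr).
\]
\end{lemma}

\section{The stabilized Fourier projection estimator}\label{sec:estimator}

The empirical projection onto degrees at most $k$ gives very large weights to observations at rare vertices. We therefore allow a small change in its kernel. To a kernel $t(x,y)$ associate the operator $(Tf)(x)=\E[t(x,X)f(X)]$, and let
\begin{equation}\label{eq:program}
r_n(k)=\min_t\Bigl\{\norm{T-\Pi_k}_{\mathrm{op}}^2+\frac1n\max_y\norm{t(\cdot,y)}_2^2\Bigr\},
\end{equation}
where $t$ ranges over kernels such that each $t(\cdot,y)$ has degree at most $k$. The objective is convex and coercive. With a minimizer $t$, set
\[
\wt f_k(x)=\frac1n\sum_{j=1}^nY_j\,t(x,X_j).
\]

\begin{proposition}[Risk bound]\label{prop:risk}
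For every $f:\Hd\to\R$ and $k>0$,
\[
\E\norm{\wt f_k-f}_2^2\le\sum_{|S|>k}\wh f(S)^2+\bigl(\norm f_2^2+\sigma^2\bigr)\,r_n(k),
\]
and
\[
r_n(k)\le\inf_{0<\alpha<1}\Bigl(\frac{e^{F(k/(1-\alpha^2))}}{n}\Bigr)^{\alpha}.
\]
\end{proposition}

For the uniform design, the choice $T=\Pi_k$ in \eqref{eq:program} gives $r_n(k)\le N(d,k)/n$, which recovers the bound of \citet[Proposition~3.1]{biauB}.

\paragraph{Computation and tuning.}
When $D_\mu>1$, we use the cutoff
\begin{equation}\label{eq:cutoff}
k_\sharp=(1-D_\mu^{-1/3})^2D_\mu.
\end{equation}
Taking $\alpha=D_\mu^{-1/6}$ and applying \eqref{eq:growth} with $b=D_\mu$ and $a=(1-D_\mu^{-1/3})D_\mu$, we get
\begin{equation}\label{eq:rn}
r_n(k_\sharp)\le\exp\bigl(-D_\mu^{1/6}/2\bigr).
\end{equation}
The estimator depends on $\mu$ and $n$, but not on $B$, $s$ or $\sigma$. The program \eqref{eq:program} has size exponential in $d$, and we make no claim of computational efficiency.

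\section{Main results}\label{sec:main}

\subsection{The Fourier--Sobolev ellipsoid}

\begin{theorem}[Exact minimax risk under a product design]\label{thm:main}
Let $s,B,\sigma>0$. There exist $C$, depending only on $s$, and $D_0$, depending only on $s$ and $\sigma^2/B$, with the following property. For every $d$, every product design $\mu$, and every $n\le1/\mu_*$ such that $D_\mu\ge D_0$,
\[
\Bigl(1-CD_\mu^{-1/3}-3\sqrt{n\mu_*}\Bigr)\frac B{4D_\mu^s}
\le R_n^*(\cE_{B,s})\le
\Bigl(1+CD_\mu^{-1/3}\Bigr)\frac B{4D_\mu^s}.
\]
The estimator $\wt f_{k_\sharp}$ with cutoff \eqref{eq:cutoff} satisfies the upper bound.
\end{theorem}

The $p_i$ may be unequal, and they may tend to zero at any speed. For the upper bound, Proposition~\ref{prop:risk} and \eqref{eq:rn} show that on $\cE_{B,s}$ the risk of $\wt f_{k_\sharp}$ is at most
\[
\frac B{4k_\sharp^s}+\Bigl(\frac B4+\sigma^2\Bigr)\exp\bigl(-D_\mu^{1/6}/2\bigr),
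\]
which has the stated form once $D_\mu$ is large. The lower bound is proved in Section~\ref{sec:lower}.

In the two corollaries, $s,B,\sigma$ are fixed and $\sim$ means that the ratio tends to one.

\begin{corollary}[Uniform design]\label{cor:uniform}
Let $\mu$ be uniform. Along any sequence of pairs $(d,n)$ with $D^*\to\infty$,
\[
R_n^*(\cE_{B,s})\sim\Bigl(\frac{4\min\{D^*,d/2\}^s}{B}+\frac n{\sigma^22^d}\Bigr)^{-1}.
\]
\end{corollary}

For $s=1$ this gives $B/(4D^*)$ in the window of \citet{biauB}. It gives $B/(2d)$ when $2^d\le n=o(d2^d)$, and $\sigma^22^d/n$ when $n/(d2^d)\to\infty$.

Let $\phi_p$ denote the function \eqref{eq:F} for a single coordinate with bias $p$. It maps $[0,1-p]$ bijectively onto $[0,\log(1/p)]$.

\begin{corollary}[Common bias]\label{cor:biased}
Suppose that $p_1=\cdots=p_d=p$.

\textup{(i)} If $p<1/2$ is fixed, $d\to\infty$, and $(\log n)/d\to a\in(0,\log(1/p))$, then
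\[
R_n^*(\cE_{B,s})\sim\frac B{4\,(\phi_p^{-1}(a)\,d)^s}.
\]
For $a<\log2$, the number $\phi_p^{-1}(a)$ is strictly smaller than $\lim D^*/d$.

\textup{(ii)} Let $p\le1/2$ vary with $n$, and put $\bar D=\min\{D^*,\log n/\log(1/p)\}$. If $\bar D\to\infty$ and $\bar D=o(d)$, then $R_n^*(\cE_{B,s})\sim B/(4\bar D^s)$.
\end{corollary}

Thus, at degrees $o(d)$, the stronger of the two simple obstructions determines the risk.

\subsection{Monotone models with Fourier--Sobolev budgets}

Let $\mu$ be uniform, and let $\cM_{d,B}$ consist of the coordinatewise nondecreasing $f:\Hd\to[0,1]$ with $4\sum_S|S|\wh f(S)^2\le B$.

\begin{theorem}[Ambient monotone model]\label{thm:monotone}
There is a universal $c>0$ such that, for all $B,\sigma>0$ and $n<2^d$,
\[
R_n^*(\cM_{d,B})\ge c\,\frac{\min\{B,1,\sigma^2\}}{(D^*+1)\log(D^*+2)}.
\]
\end{theorem}

If $d\ge n^a$ for a fixed $a>0$, then $D^*$ stays bounded, and no estimator is uniformly consistent over $\cM_{d,B}$. Under a fixed $L^1$-influence budget, by contrast, the risk tends to zero for every polynomial $d$ \citep[Theorem~2.1]{biauA}.

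\section{Discussion and connections}\label{sec:discussion}

\paragraph{Hypercontractivity.}
We derive Lemma~\ref{lem:trace} from a logarithmic Sobolev inequality for orthonormal families (Lemma~\ref{lem:entropy}). The method is that of \citet{gross}, carried out for Schatten norms with a vector form of the Stroock--Varopoulos inequality.

\paragraph{Quantum information.}
The matrices in \eqref{eq:F} are real qubit states, and the tensorization in Lemma~\ref{lem:entropy} is the known superadditivity of the relative entropy of coherence \citep{xi}. The lower bound uses the distribution of \citet{nussbaum}, together with a truncation of the log-likelihood ratio in the spirit of \citet{li}. We combine it with a quadratic partition of unity, as in the IMS localization formula of spectral theory.

\paragraph{What remains open.}
We do not claim that the relative error $D_\mu^{-1/3}$ is optimal. Theorem~\ref{thm:main} does not give the exact risk when $D_\mu$ stays bounded, or for biased designs when $n\mu_*$ does not tend to zero. For monotone functions, a factor $\log D^*$ separates Theorem~\ref{thm:monotone} from the projection upper bound, and we have not closed this gap.

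\appendix
\section{Appendix: Main proofs}\label{app:main}

A \emph{state} is a symmetric positive semidefinite operator of trace one. The symbol $\preceq$ denotes the semidefinite order.

\subsection{Proof of Proposition~\ref{prop:risk}}

Write $\Pi=\Pi_k$. The estimator has degree at most $k$ and mean $Tf$. Hence
\[
\E\norm{\wt f_k-f}_2^2\le\norm{f-\Pi f}_2^2+\norm{(T-\Pi)f}_2^2+\frac1n\E\bigl[Y_1^2\norm{t(\cdot,X_1)}_2^2\bigr].
\]
Since $\E Y_1^2\le\norm f_2^2+\sigma^2$, the first assertion follows.

The objective in \eqref{eq:program} is the maximum, over states $K$ and densities $g$, of
\begin{equation}\label{eq:game}
\tr\bigl((T-\Pi)K(T-\Pi)^*\bigr)+\frac1n\tr(TgT^*).
\end{equation}
This is convex in $T$ and affine in $(K,g)$, which ranges over a compact convex set. By the minimax theorem, it suffices to bound the infimum over $T$ for each fixed $(K,g)$.

Let $\delta>0$, $G=(g+\delta)/n$ and $U=K(K+G)^{-1}$. Then
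\[
K':=(I-U)K(I-U)^*+UGU^*=K-K(K+G)^{-1}K=G-G(K+G)^{-1}G.
\]
Thus $0\preceq K'\preceq K$ and $K'\preceq G$. The admissible choice $T=\Pi U$ makes \eqref{eq:game} at most $\tr(\Pi K')$. By H\"older's inequality for traces,
\[
\tr(\Pi K')=\tr\bigl(K'^{\,1-\alpha}\,K'^{\,\alpha/2}\Pi K'^{\,\alpha/2}\bigr)
\le(\tr K')^{1-\alpha}\norm{\Pi K'^{\,\alpha}\Pi}_{(1/\alpha)}.
\]
Here $\tr K'\le1$. The L\"owner--Heinz theorem states that $M\mapsto M^\alpha$ preserves the order of positive semidefinite matrices for $0<\alpha<1$, so $K'^{\,\alpha}\preceq G^\alpha$. Lemma~\ref{lem:trace}, applied to the density $(g+\delta)/(1+\delta)$, now gives
\[
\tr(\Pi K')\le\Bigl(\frac{1+\delta}n\,e^{F(k/(1-\alpha^2))}\Bigr)^\alpha.
\]
Let $\delta\to0$. \qed

\subsection{Entropy tools}

The entropy of a state is $H(\rho)=-\tr(\rho\log\rho)$, and the relative entropy is $\KL(\rho,\rho')=\tr\rho(\log\rho-\log\rho')$. We use three standard facts \citep[Section~5.2]{watrous}:
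\begin{itemize}
\item[(a)] $\KL$ is jointly convex.
\item[(b)] $\KL$ does not increase when both arguments are replaced by their diagonal parts in an orthonormal basis.
\item[(c)] $\KL(\rho,\rho')\ge\frac12\norm{\rho-\rho'}_{(1)}^2$.
\end{itemize}
Fact (c) implies the Gibbs principle: for symmetric $M$, the unique state maximizing $H(\rho)+\tr(\rho M)$ is $e^M/\tr e^M$.

The isometry $f\mapsto(\sqrt{\mu(x)}f(x))_x$ identifies $L^2(\mu)$ with $(\R^2)^{\otimes d}$. Multiplication operators become diagonal matrices. Moreover $L=\sum_iL_i$, where $L_i$ acts on the $i$-th factor as the projection $I-\omega_i\omega_i^\top$, with $\omega_i=(\sqrt{1-p_i},\sqrt{p_i})^\top$. For a $2\times2$ state,
\[
e_{p_i}(\rho)=\tr(\rho L_i),\qquad\iota_{p_i}(\rho)=H(\rho)+\kl(q,p_i).
\]
If a state $\rho$ on $L^2(\mu)$ has eigenvalues $w_\ell$ and orthonormal eigenfunctions $\varphi_\ell$, its density is $g_\rho=\sum_\ell w_\ell\varphi_\ell^2$. The diagonal of $\rho$ is the law $g_\rho\mu$, so that $\tr(\rho v)=\E[g_\rho v]$ for every function $v$.

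\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For a $2\times2$ state, $\KL(\rho,\operatorname{diag}\rho)=h(q)-H(\rho)$. Therefore
\begin{equation}\label{eq:deficit}
\log\frac1p-\iota_p(\rho)=(1-q)\log\frac{1-p}p+\KL(\rho,\operatorname{diag}\rho).
\end{equation}
By (a), $\iota_p$ is concave. Since $e_p$ is affine, $F$ is concave. It is nondecreasing by definition and upper semicontinuous by compactness, hence continuous. The equation $e_{p_i}(\rho)=0$ forces $\rho=\omega_i\omega_i^\top$, so $F(0)=0$. The right side of \eqref{eq:deficit} is nonnegative and vanishes at $q=1$, where $e_p=1-p$. This gives the value of $F$ on $[D_{\max},\infty)$.

Put $u=(1-2p)(1-q)\in[0,1]$. Then $1-p-e_p(\rho)=u+2c\sqrt{p(1-p)}\le u+|c|$. By \eqref{eq:deficit}, (c) and $\log((1-p)/p)\ge2(1-2p)$,
\[
\log\frac1p-\iota_p(\rho)\ge2u+2c^2\ge(u+|c|)^2\ge\bigl(1-p-e_p(\rho)\bigr)_+^2.
\]
Summing over coordinates and using Cauchy--Schwarz gives $F(D_{\max})-F(a)\ge(D_{\max}-a)^2/d$. By concavity and $d\le2D_{\max}$,
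\[
F(b)-F(a)\ge(b-a)\frac{D_{\max}-a}d\ge\frac{b-a}2\Bigl(1-\frac a{D_{\max}}\Bigr)\ge\frac{(b-a)^2}{2b}.\qedhere
\]
\end{proof}

\begin{lemma}[Tensorization]\label{lem:entropy}
Every state on $L^2(\mu)$ satisfies $H(\rho)+\E[g_\rho\log g_\rho]\le F(\tr\rho L)$.
\end{lemma}

\begin{proof}
Let $\rho_i$ be the partial trace of $\rho$ over all factors but the $i$-th. Its diagonal is the $i$-th marginal $\nu_i$ of $\nu=g_\rho\mu$. Writing $\mu_i$ for the marginals of $\mu$, we have by (b)
\[
\sum_iH(\rho_i)-H(\rho)=\KL\Bigl(\rho,\bigotimes_i\rho_i\Bigr)\ge\KL\Bigl(\nu,\bigotimes_i\nu_i\Bigr)=\KL(\nu,\mu)-\sum_i\KL(\nu_i,\mu_i).
\]
Thus $H(\rho)+\KL(\nu,\mu)\le\sum_i\iota_{p_i}(\rho_i)$. Finally, $\sum_ie_{p_i}(\rho_i)=\tr\rho L$.
\end{proof}

\begin{lemma}[Powers of the density]\label{lem:powers}
Let $\rho$ be a state with $g=g_\rho>0$. For $0\le a\le1$ and $\tau\in\R$,
\[
\tr\bigl(\rho\,g^{a/2}Lg^{-a/2}\bigr)\ge(1-a^2)\tr\rho L,\qquad
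\tr\bigl(g^{\mathrm i\tau}\rho\,g^{-\mathrm i\tau}L\bigr)\le(1+4\tau^2)\tr\rho L.
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)=(\sqrt{w_\ell}\,\varphi_\ell(x))_\ell$, so that $g=|\Psi|^2$. By \eqref{eq:edges}, all the traces are sums over the edges of the cube with the same positive weights. Let $u,v$ be the values of $\Psi$ at the ends of an edge, and let $\theta=\log(|u|/|v|)$. The edge contributes $|u-v|^2$ to $\tr\rho L$. To the two left sides it contributes, respectively,
\[
|u-v|^2-2\langle u,v\rangle(\cosh a\theta-1)\qquad\text{and}\qquad|u-v|^2+2\langle u,v\rangle(1-\cos2\tau\theta).
\]
Now $\cosh a\theta-1\le a^2(\cosh\theta-1)$ and $1-\cos2\tau\theta\le4\tau^2(\cosh\theta-1)$. It remains to note that $2|u||v|(\cosh\theta-1)=(|u|-|v|)^2\le|u-v|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Fix $\beta>0$. Put $\psi(\beta)=\sup_{D\ge0}\{F(D)-\beta D\}$ and $b=\beta/(1-\alpha^2)$. For $0<a\le\alpha$ and a density $g$, let
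\[
M=g^{a/2}e^{-abL}g^{a/2},\qquad\Phi(a,g)=a\log\tr M^{1/a},\qquad\Phi(a)=\max_g\Phi(a,g).
\]
We claim that
\begin{equation}\label{eq:claim}
\Phi(\alpha)\le\alpha\psi(\beta).
\end{equation}

\emph{The maximizer is positive.} Fix $a$ and a maximizer $g$. With $u=g^a$ and $U=e^{-abL/2}$, we have $\tr M^{1/a}=\tr(UuU)^{1/a}$. Its derivative with respect to $u(x)$ is $a^{-1}\langle y,(UuU)^{1/a-1}y\rangle$, where $y$ is the column of $U$ indexed by $x$. This vanishes only if $uUy=0$, which is impossible because all entries of $U^2$ are positive. If $u(x)=0$, raising it to $\delta$ would therefore increase the trace to first order in $\delta$, while increasing $\E u^{1/a}$ by $o(\delta)$. After renormalization this contradicts maximality. Hence $g>0$.

\emph{First-order condition.} Let $\rho=M^{1/a}/\tr M^{1/a}$. At a fixed exponent, a variation $\dot M$ changes $a\log\tr M^{1/a}$ at the rate $\tr(\rho M^{-1}\dot M)$. A variation $\dot g=vg$ with $\E[gv]=0$ gives $\dot M=\frac a2(vM+Mv)$, and hence the rate $a\,\E[g_\rho v]$. This vanishes for all such $v$, so $g_\rho=g$.

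\emph{Derivative in $a$.} Keep $g$ fixed. Differentiating the two explicit occurrences of $a$ in $a\log\tr M^{1/a}$ yields $H(\rho)$. In addition,
\[
\partial_aM=\tfrac12\bigl((\log g)M+M\log g\bigr)-b\,g^{a/2}Lg^{-a/2}M.
\]
Since $\rho$ commutes with $M$, Lemmas~\ref{lem:entropy} and~\ref{lem:powers} give
\[
\partial_a\Phi(a,g)=H(\rho)+\E[g\log g]-b\tr\bigl(\rho g^{a/2}Lg^{-a/2}\bigr)\le F(\tr\rho L)-\beta\tr\rho L\le\psi(\beta).
\]
As $\Phi(a)-\Phi(a-\delta)\le\Phi(a,g)-\Phi(a-\delta,g)$, the upper left derivative of the continuous function $\Phi$ is at most $\psi(\beta)$ throughout $(0,\alpha]$. So $\Phi(\alpha)\le\Phi(a)+(\alpha-a)\psi(\beta)$. Also $M\preceq g^a$ gives $\Phi(a)\le a\log(1/\mu_*)$. Letting $a\to0$ proves \eqref{eq:claim}.

\emph{Conclusion.} We have $\Pi_k\preceq e^{\alpha bk}e^{-\alpha bL}$. For any density $g$, \eqref{eq:claim} therefore gives
\[
\tr(\Pi_kg^\alpha\Pi_k)^{1/\alpha}=\tr(g^{\alpha/2}\Pi_kg^{\alpha/2})^{1/\alpha}\le\exp\Bigl(\psi(\beta)+\frac{\beta k}{1-\alpha^2}\Bigr).
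\]
By Lemma~\ref{lem:growth}, $\inf_{\beta>0}\{\psi(\beta)+\beta D\}=F(D)$ for every $D>0$.
\end{proof}

We also need a moment bound. If $J$ is a sum of independent Bernoulli variables and $\E J\le m$, then
\begin{equation}\label{eq:moment}
\E J^s\le(m+s)^s.
\end{equation}
To see this, let $r=\lceil s\rceil$ and $x=(\E J^r)^{1/r}$, which we may assume positive. Expanding one factor $J$ gives $x^r\le m\,\E(J+1)^{r-1}\le m(x+1)^{r-1}$. Hence $m\ge x(1+1/x)^{1-r}\ge x-(r-1)\ge x-s$, while $\E J^s\le x^s$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:lower}

Only the lower bound remains. Write $D=D_\mu$, $\eta=D^{-1/3}$ and $\gamma=\max\{\eta,\sqrt{n\mu_*}\}$. We first turn the optimizer of \eqref{eq:F} into a space of smooth functions that the sample rarely meets.

\begin{lemma}[An undersampled subspace]\label{lem:subspace}
There is a constant $C_s$ such that, when $D$ exceeds a universal constant, one can find $A\subseteq\Hd$ and a nonzero space $\cV$ of functions vanishing outside $A$ with
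\[
n\mu(A)\le\gamma^2\dim\cV,\qquad\langle f,L^sf\rangle\le(1+C_s\eta)D^s\norm f_2^2\quad\text{for }f\in\cV.
\]
\end{lemma}

\begin{proof}
The $L_i$ are projections acting on distinct factors. So for a product state $\rho$, real or complex, $\tr(\rho\,v(L))=\E v(J)$ for every function $v$, where $J$ is a sum of independent Bernoulli variables with $\E J=\tr\rho L$.

Let $D'=(1+\eta)D$. If $D'\ge D_{\max}$, take $A=\{(1,\ldots,1)\}$ and let $\cV$ be spanned by its indicator. The projection onto $\cV$ is a product state with $\tr\rho L=D_{\max}$. The claim then follows from \eqref{eq:moment} and $\mu(A)=\mu_*$. From now on, assume $D'<D_{\max}$.

\emph{Step 1: the optimal state.} Let $\beta$ be a supergradient of $F$ at $D'$. By Lemma~\ref{lem:growth}, $\beta>0$ and
\begin{equation}\label{eq:gap}
\Gamma:=F(D')-\log n\ge\max\Bigl\{\beta\eta D,\frac1{4\eta}\Bigr\}.
\end{equation}
Let $(\rho_i)$ attain $F(D')$. Since $F$ is strictly increasing up to $D_{\max}$, we have $\sum_ie_{p_i}(\rho_i)=D'$. The supergradient inequality then shows that each $\rho_i$ maximizes $\iota_{p_i}-\beta e_{p_i}$.

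The diagonal entry $q_i$ of $\rho_i$ lies in $(0,1)$. Otherwise $\rho_i$ would be the projection onto a coordinate vector. Rotating that vector by a small angle $\theta$ into the positive quadrant would lower $e_{p_i}$ to first order and change $\iota_{p_i}$ by only $O(\theta^2\log(1/\theta))$, contradicting maximality.

Let $g_i=\operatorname{diag}((1-q_i)/(1-p_i),\,q_i/p_i)$. For any $2\times2$ state $\rho'$ with diagonal $(1-q',q')$,
\[
\iota_{p_i}(\rho')=H(\rho')+\tr(\rho'\log g_i)+\kl(q',q_i).
\]
The last term is nonnegative and vanishes at $\rho_i$. So $\rho_i$ also maximizes $H(\rho')+\tr\rho'(\log g_i-\beta L_i)$. By the Gibbs principle, the state $\rho=\bigotimes_i\rho_i$ is positive definite, and with $g=g_\rho=\bigotimes_ig_i$ it satisfies
\begin{equation}\label{eq:gibbs}
\log g-\log\rho=\beta L+\text{const}.
\end{equation}

\emph{Step 2: concentration.} Let $(w_\ell,\varphi_\ell)$ be the eigenpairs of $\rho$. Draw $(\ell,x)$ with probability $w_\ell\varphi_\ell(x)^2\mu(x)$, and put $Z(\ell,x)=\log g(x)-\log w_\ell$. Since $(\log g-\log\rho)\varphi_\ell=Z(\ell,\cdot)\varphi_\ell$, we have $\E Z^r=\tr\rho(\log g-\log\rho)^r$ for $r=1,2$. Thus $\E Z=F(D')$ and, by \eqref{eq:gibbs},
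\[
\operatorname{Var}Z=\beta^2\tr\rho(L-D')^2\le\beta^2D'.
\]
With $z=\log n+\Gamma/2$, Chebyshev's inequality and \eqref{eq:gap} give
\begin{equation}\label{eq:cheb}
\mathbb P(Z<z)\le\frac{4D'}{\eta^2D^2}\le8\eta.
\end{equation}

\emph{Step 3: localization.} Fix a smooth even $\zeta:\R\to[0,1]$ supported in $[-1,1]$ with $\int\zeta^2=1$. Let $W=\eta^{-1/2}$. For $u\in\R$, define
\[
\zeta_u(x)=W^{-1/2}\zeta\Bigl(\frac{\log g(x)-u}W\Bigr),\qquad A_u=\{x:|\log g(x)-u|<W\},\qquad K_u=\zeta_u\rho\,\zeta_u.
\]
Then $0\le\zeta_u\le1$, $\zeta_u$ vanishes outside $A_u$, and $\int\zeta_u(x)^2du=1$ for every $x$. In particular $\int\tr K_u\,du=1$.

Let $\tau_0$ be a random variable with density $(2\pi)^{-1}|\int\zeta(y)e^{\mathrm ity}dy|^2$ at $t$. All its moments are finite. Put $\tau=\tau_0/W$. Plancherel's identity, applied to each matrix entry, gives
\[
\int K_u\,du=\E\bigl[g^{\mathrm i\tau}\rho\,g^{-\mathrm i\tau}\bigr].
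\]
For each $\tau$, the operator in brackets is a product state. By Lemma~\ref{lem:powers} and \eqref{eq:moment},
\begin{equation}\label{eq:energy}
\int\tr(K_uL^s)\,du\le\E\bigl((1+4\eta\tau_0^2)D'+s\bigr)^s\le(1+C_s'\eta)D^s,
\end{equation}
where $C_s'$ depends only on $s$.

\emph{Step 4: counting.} Let $m=n/\eta^2$ and $\lambda>0$. Restrict the quadratic form $\langle f,L^sf\rangle$ to the functions vanishing outside $A_u$. Let $P_u$ be the projection onto the span of its eigenfunctions with eigenvalue at most $\lambda$. Then
\begin{equation}\label{eq:minmax}
\tr(K_uL^s)\ge\lambda\bigl(\tr K_u-\tr(P_uK_u)\bigr).
\end{equation}
Suppose that $\operatorname{rank}P_u\le m\mu(A_u)$ for all $u$. We split the sum
\[
\tr(P_uK_u)=\sum_\ell w_\ell\norm{P_u\zeta_u\varphi_\ell}_2^2
\]
according to the size of $w_\ell$.

Since $\sum_\ell\norm{P_u\zeta_u\varphi_\ell}_2^2\le\operatorname{rank}P_u$, the indices with $w_\ell\le e^{u+W-z}$ contribute at most $e^{u+W-z}m\mu(A_u)$. As $\int e^u\mu(A_u)\,du\le e^W\E g=e^W$, the integral of this contribution is at most
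\[
me^{2W-z}\le\eta^{-2}\exp\Bigl(2\eta^{-1/2}-\frac1{8\eta}\Bigr)\le\eta
\]
for large $D$. For the other indices, $Z(\ell,x)<z$ whenever $x\in A_u$. Dropping $P_u$ and integrating over $u$ bounds their contribution by $\mathbb P(Z<z)$.

By \eqref{eq:cheb}, \eqref{eq:energy} and \eqref{eq:minmax}, it follows that $\lambda(1-9\eta)\le(1+C_s'\eta)D^s$. For $\eta\le1/18$, this fails when $\lambda=(1+C_s\eta)D^s$ with $C_s=2C_s'+20$. For that $\lambda$, some $u$ must satisfy $\operatorname{rank}P_u>m\mu(A_u)$. Take $A=A_u$ and let $\cV$ be the range of $P_u$.
\end{proof}

Take $A$ and $\cV$ from the lemma, and let $v=B/(4(1+C_s\eta)D^s)$. Choose $D_0$ large enough that $v\le\sigma^2$. It suffices to prove $R_n^*(\cE_{B,s})\ge(1-3\gamma)v$, and we may assume $\gamma\le1/3$.

\emph{Case $\dim\cV\ge2$.} The centered functions in $\cV$ form a space $\cV'$ with $\dim\cV'\ge\frac12\dim\cV$. Draw $f$ uniformly from the sphere of radius $\sqrt v$ in $\cV'$, which is contained in $\cE_{B,s}$. Given the design, let $\cV_0\subseteq\cV'$ consist of the functions vanishing at all design points. Its codimension in $\cV'$ is at most the number of design points in $A$. Let $f_0$ be the projection of $f$ onto $\cV_0$. The reflection $f\mapsto f-2f_0$ preserves both the prior and the observations. So every estimator has average risk at least
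\[
\E\norm{f_0}_2^2=v\,\frac{\E\dim\cV_0}{\dim\cV'}\ge v\Bigl(1-\frac{n\mu(A)}{\dim\cV'}\Bigr)\ge(1-2\gamma^2)v.
\]

\emph{Case $\dim\cV=1$.} Here $n\mu(A)\le\gamma^2$. Take $f_1\in\cV$ with $\norm{f_1}_2^2=v$, and let $\bar f=\E f_1$. By Cauchy--Schwarz, $\bar f^2\le\mu(A)v\le\gamma^2v/n$. The two functions $\pm(f_1-\bar f)$ belong to $\cE_{B,s}$ and have squared norm at least $(1-\gamma^2)v$. Outside $A$ they equal $\mp\bar f$. The total variation distance between the two laws of the sample is therefore at most
\[
n\mu(A)+\sqrt n\,|\bar f|/\sigma\le\gamma^2+\gamma.
\]
Integrating $\frac12(\norm{\wt f-f}_2^2+\norm{\wt f+f}_2^2)\ge\norm f_2^2$, with $f=f_1-\bar f$, against the minimum of the two laws gives the lower bound $(1-\gamma^2)(1-\gamma-\gamma^2)v\ge(1-3\gamma)v$. \qed

\subsection{Proof of Corollary~\ref{cor:uniform}}

Note that $d\ge D^*\to\infty$. Passing to subsequences, we consider two cases.

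\emph{Case $n\le2^d/d$.} For $p=1/2$, the exchange $q\leftrightarrow1-q$ preserves $e_p$ and $\iota_p$. By concavity, we may take all $\rho_i$ equal in \eqref{eq:F}, with $q=1/2$. Then $\iota_p=h(e_p)$, so $F(D)=d\,h(D/d)$ on $[0,d/2]$. The usual binomial estimates \citep[Chapter~10]{macwilliams} read
\[
(8k)^{-1/2}e^{F(k)}\le N(d,k)\le e^{F(k)}\qquad\text{for integers }1\le k\le d/2.
\]
Since $n<2^{d-1}$, we have $D^*+1\le d/2$, and hence
\[
F(D^*)-\tfrac12\log(8D^*)\le F(D_\mu)<F(D^*+1).
\]
By \eqref{eq:growth}, $D^*-\sqrt{D^*\log(8D^*)}\le D_\mu<D^*+1$. Theorem~\ref{thm:main} now gives the result.

\emph{Case $n>2^d/d$.} Let $k_\pm=(1\pm d^{-1/4})d/2$. By Hoeffding's inequality, at most $2^de^{-\sqrt d/2}$ sets have size at most $k_-$, and the same holds for size at least $k_+$. In particular $\min\{D^*,d/2\}\sim d/2$. Put $u=B/(4(d/2)^s)$ and $v=\sigma^22^d/n\le\sigma^2d$. We must show that the risk is equivalent to $uv/(u+v)$.

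For the upper bound, use the first $\lceil nd^{-1/4}\rceil$ observations to estimate each $\wh f(S)$ with $|S|\le k_-$ by the average of $Y_j\chi_S(X_j)$. Call the resulting polynomial $f_1$. Uniformly over $\cE_{B,s}$,
\[
\E\norm{f_1-\Pi_{k_-}f}_2^2=O\bigl(v\,d^{1/4}e^{-\sqrt d/2}\bigr)=o(\min\{u,v\}),
\]
and consequently $\E\norm{f_1-f}_2^2\to0$. For $|S|>k_-$, let $c_S$ be the average of $(Y_j-f_1(X_j))\chi_S(X_j)$ over the other observations. Given $f_1$, it is unbiased for $\wh f(S)$, so its variance is at most $(\sigma^2+o(1))/n$. With $\theta=u/(u+v)$, the estimator $f_1+\theta\sum_{|S|>k_-}c_S\chi_S$ has risk at most
\[
o(\min\{u,v\})+(1+o(1))\bigl((1-\theta)^2u+\theta^2v\bigr)\sim\frac{uv}{u+v}.
\]

For the lower bound, keep the $M\sim2^d$ coefficients with $1\le|S|\le k_+$. The ball of squared radius $r^2=B/(4k_+^s)\sim u$ in these coordinates lies in $\cE_{B,s}$. Give it the prior density $\pi(\vartheta)\propto(1-|\vartheta|^2/r^2)_+^a$, with $a=\sqrt M$. Then $|\vartheta|^2/r^2$ has the $\mathrm{Beta}(M/2,a+1)$ law, so
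\[
\mathcal J:=\E|\nabla\log\pi|^2=\frac{aM(M+2a)}{(a-1)r^2}\sim\frac{M^2}u.
\]
The Fisher information matrix of the sample is $(n/\sigma^2)I$. The multivariate van Trees inequality \citep{gill} bounds the Bayes risk from below by $M^2/(nM/\sigma^2+\mathcal J)\sim uv/(u+v)$. \qed

\subsection{Proof of Corollary~\ref{cor:biased}}

By concavity, $F(D)=d\,\phi_p(D/d)$. Let $\omega=(\sqrt{1-p},\sqrt p)^\top$ and $0<\delta\le1/2$. The state $(1-\delta)\omega\omega^\top+\delta(I-\omega\omega^\top)$ has $e_p=\delta$, entropy $h(\delta)$, and $q=p+\delta(1-2p)$. Hence
\begin{equation}\label{eq:strict}
\phi_p(\delta)\ge h(\delta),\quad\text{with strict inequality if }p<1/2.
\end{equation}

(i) We have $n\mu_*\to0$ and $D_\mu/d\to\phi_p^{-1}(a)$, so Theorem~\ref{thm:main} applies. For $a<\log2$, the binomial estimates above show that $D^*/d$ tends to the solution $\delta<1/2$ of $h(\delta)=a$. The last assertion follows from \eqref{eq:strict}.

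(ii) We first show that, uniformly over $p,\delta\in(0,1/2]$,
\begin{equation}\label{eq:phi}
\phi_p(\delta)=\delta\log\max\{1/\delta,1/p\}+O(\delta).
\end{equation}
The lower bound follows from \eqref{eq:strict} and $\phi_p(\delta)\ge\delta\phi_p(1)=\delta\log(1/p)$.

For the upper bound, let $e_p(\rho)\le\delta$. The top eigenvalue of $\rho$ is at least $\omega^\top\rho\,\omega\ge1-\delta$, so $H(\rho)\le h(\delta)$. Write $p=\sin^2\theta$ and $q=\sin^2\theta'$, with angles in $[0,\pi/2]$. Since $c\le\sqrt{q(1-q)}$, we have $\sin^2(\theta-\theta')\le e_p(\rho)\le\delta$. By the addition formulas, both $|\sqrt q-\sqrt p|$ and $|\sqrt{1-q}-\sqrt{1-p}|$ are at most $\sqrt\delta$. Next, for a universal $C>0$ and all $y\ge0$,
\[
y\log y-y+1\le(\sqrt y-1)^2\bigl(\log(1+(\sqrt y-1)^2)+C\bigr),
\]
as one sees by dividing by $(\sqrt y-1)^2$ and examining $y\to1$ and $y\to\infty$. Apply this to $y=q/p$ and $y=(1-q)/(1-p)$, with weights $p$ and $1-p$. It gives $\kl(q,p)\le\delta\log(1+\delta/p)+O(\delta)$. Adding $h(\delta)$ proves \eqref{eq:phi}.

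Put $\Lambda=\bar D\log\max\{d/\bar D,1/p\}$. With $k=\lfloor\bar D\rfloor$, we have $n\ge(d/k)^k$ and $\log n\ge\bar D\log(1/p)$. Thus $\Lambda\le(1+o(1))\log n$. Conversely, either $\log n=\bar D\log(1/p)$, or $\bar D=D^*$ and $n<(ed/(D^*+1))^{D^*+1}$. So $\Lambda\sim\log n$. By \eqref{eq:phi} and $d/\bar D\to\infty$, it follows that $F(t\bar D)\sim t\log n$ for each fixed $t>0$. Taking $t=2$ shows $n\mu_*\to0$, and taking $t$ close to one shows $D_\mu\sim\bar D$. Theorem~\ref{thm:main} completes the proof. \qed

\section{Supplementary Material}\label{app:suppl}

\subsection{Proof of Theorem~\ref{thm:monotone}}

We perturb an increasing linear function by a random polynomial and then repair the violations of monotonicity. Here $\mu$ is uniform. Write $\chi_i=\chi_{\{i\}}$, $\partial_i=\Delta_i/2$, and
\[
Q(u)=\sum_i\norm{\partial_iu}_2^2=\langle u,Lu\rangle,\qquad Q^-(u)=\sum_i\norm{\min(\partial_iu,0)}_2^2.
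\]
The repair uses the directed heat flow and directed Poincar\'e inequality of \citet{fei}. We include the argument because we also need to control $Q$.

\begin{lemma}[Monotone repair]\label{lem:repair}
For every $u:\Hd\to\R$ there is a nondecreasing $u^\uparrow$ such that $Q(u^\uparrow)\le Q(u)$ and $\norm{u^\uparrow-u}_2^2\le Q^-(u)$.
\end{lemma}

\begin{proof}
Solve the Lipschitz differential equation $\dot u=-\sum_i\chi_iv_i$, where $v_i=\min(\partial_iu,0)$. For any nondecreasing $\psi:\R\to\R$,
\[
\Bigl\langle\sum_j\chi_j\psi(\partial_ju),\sum_i\chi_iv_i\Bigr\rangle=\sum_i\langle\psi(\partial_iu),v_i\rangle+\sum_{i\ne j}\langle\partial_i\psi(\partial_ju),\partial_jv_i\rangle.
\]
The last sum is nonnegative, since at each point both factors vanish or have the sign of $\partial_i\partial_ju$. Taking $\psi(y)=y$ shows that $Q$ does not increase along the flow. Taking $\psi(y)=\min(y,0)$ gives $\norm{\dot u}_2^2\ge Q^-(u)$. Since $\frac d{dt}Q^-=-2\norm{\dot u}_2^2$, we get $Q^-\to0$, and $\norm{\dot u}_2\le-\frac d{dt}\sqrt{Q^-}$ as long as $Q^->0$. The length of the trajectory is thus at most the initial value of $\sqrt{Q^-}$. Its limit is the required function.
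\end{proof}

\emph{The prior.} Let $k=D^*+1\le d$ and $M=N(d,k)>n$. Set
\[
a=\tfrac1{10}\min\{\sqrt B,1,\sigma\},\qquad t=\sqrt{2\log(32k)},\qquad b=\frac a{t\sqrt k}\le\frac{\min\{1,\sigma\}}{26}.
\]
With independent uniform signs $\xi_S$, define
\[
\ell=d^{-1/2}\sum_i\chi_i,\qquad P=M^{-1/2}\sum_{|S|\le k}\xi_S\chi_S,\qquad u=\tfrac12+a\ell+bP.
\]
Let $\clip$ denote truncation to $[0,1]$, and put $f_\xi=\clip u^\uparrow$ and $f_0=\clip(\frac12+a\ell)$. Truncation preserves monotonicity and does not increase $Q$. Also $4Q(u)\le4(a+b\sqrt k)^2\le B$. Hence $f_\xi\in\cM_{d,B}$.

For a random function $v$, write $[v]=(\E\norm v_2^2)^{1/2}$. At each $x$, $\partial_iP(x)$ is a Rademacher sum of variance at most $k/d$, and $\partial_iu=b(t\sqrt{k/d}+\partial_iP)$. Hoeffding's inequality gives
\[
\E Q^-(u)\le kb^2\int_0^\infty2y\,e^{-(t+y)^2/2}dy\le2kb^2e^{-t^2/2}=\frac{b^2}{16}.
\]
By Lemma~\ref{lem:repair} and $\norm P_2=1$, we obtain $[f_\xi-\clip u]\le b/4$ and $[f_\xi-f_0]\le2b$.

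\emph{Correlation with $P$.} The product $(\clip u-f_0)P$ is nonnegative, and it equals $bP^2$ where $|\ell|\le2$ and $|bP|\le1/4$. The first condition holds on a set of measure at least $3/4$. At each $x$,
\[
\E\bigl[P(x)^2;\,|bP(x)|>1/4\bigr]\le16b^2\,\E P(x)^4\le48b^2\le1/9.
\]
Therefore
\begin{equation}\label{eq:corr}
\E\langle f_\xi-f_0,P\rangle\ge\frac34\cdot\frac89\,b-\frac b4=\frac{5b}{12}.
\end{equation}

\emph{Kullback--Leibler control.} Let $\wt f$ be an estimator with finite Bayes risk $r^2=[\wt f-f_\xi]^2$, and put $v=\wt f-f_0$. Let $\mathbb P$ be the joint law of $\xi$ and the sample. Let $\mathbb Q$ be the law under which the sample is generated from $f_0$, independently of $\xi$. Then
\[
\KL(\mathbb P,\mathbb Q)=\frac n{2\sigma^2}[f_\xi-f_0]^2\le\frac{2Mb^2}{\sigma^2}.
\]
Under $\mathbb Q$, the variable $\exp(\theta\langle v,P\rangle-\theta^2\norm v_2^2/(2M))$ has mean at most one for every $\theta>0$. The Donsker--Varadhan inequality gives, under $\mathbb P$,
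\[
\theta\,\E\langle v,P\rangle\le\frac{\theta^2[v]^2}{2M}+\KL(\mathbb P,\mathbb Q).
\]
Optimizing over $\theta$ yields $\E\langle v,P\rangle\le(2b/\sigma)[v]\le(r+2b)/12$. Together with \eqref{eq:corr}, this shows $5b/12\le r+(r+2b)/12$, that is, $r\ge3b/13$. Since $b^2=a^2/(2k\log(32k))$, the theorem follows. \qed

\end{document}
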